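# A SHORT PROOF OF THE MINIMAX SMOOTHING THEOREM FOR CAPACITIES

Claude

*Autonomous unpublished manuscript*

Poor showed that, when signal and noise spectra range over classes generated by 2-alternating capacities, the derivative of one capacity with respect to the other determines a saddle point of the linear smoothing game. His proof rests on the Huber–Strassen theorem on least favorable pairs. We give a direct proof that does not use that theorem. An integral identity shows that the proposed smoother minimizes a convex bound on the error, and one application of the Hahn–Banach theorem produces spectra for which the bound is sharp. The Huber–Strassen properties of these spectra are then the conditions for equality. No compactness or capacitability theorem is needed.

*Key words and phrases.* Minimax smoothing, Choquet integral, least favorable pair.

## 1. Introduction.

Let a signal be observed on $\mathbb R^n$ in additive noise, the two fields being orthogonal, homogeneous, of second order and continuous in quadratic mean. Write $m=(m_S,m_N)$ for their spectral measures. Apart from a factor $(2\pi)^{-n}$, which we omit throughout, the linear smoother with transfer function $h$ has mean-square error

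$$e(h;m)=\int|1-h|^2\,dm_S+\int|h|^2\,dm_N. \tag{1}$$

Let $h_m$ be a $[0,1]$-valued version of $dm_S/d(m_S+m_N)$. Completing the square gives

$$e(h;m)=e(h_m;m)+\int|h-h_m|^2\,d(m_S+m_N), \tag{2}$$

so $h_m$ is the best smoother when $m$ is known.

When $m$ is uncertain, one asks for the smoother with the smallest worst-case error. After work of Kassam and Lim [10] on particular models, Poor [13, Theorem 2.2] solved this problem for all classes generated by 2-alternating capacities. His deduction is brief because the least favorable spectra, with all the properties he needs, are supplied by Theorem 4.1 of Huber and Strassen [9]. That theorem carries the difficulty. Its literature is surveyed by Augustin [1], its range of application was widened by Buja [4], and its finite case was studied by Bronevich [3]. For general convex games, Verdú and Poor [16] pass from a least favorable element to a saddle point under a regularity condition.

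Here we prove Poor's theorem from the definitions, under his hypotheses, including the existence of the least favorable pair. The order of deduction is reversed: we solve the smoothing game first and then read off the Huber–Strassen properties.

## 2. The saddle point for capacity classes.

Let $\Omega$ be a nonempty subset of $\mathbb R^n$, with the relative topology and Borel $\sigma$-algebra $\mathscr A$. Write $\mathscr H$ for the complex Borel functions on $\Omega$, and $C$ for the bounded continuous real functions. A *2-alternating capacity* is an increasing function $v:\mathscr A\to[0,\infty)$ with $v(\emptyset)=0$ that is continuous along increasing sequences of Borel sets and along decreasing sequences of closed sets, and satisfies

$$v(A\cup B)+v(A\cap B)\le v(A)+v(B). \tag{3}$$

It generates the class $\mathscr M_v$ of measures $\mu$ on $\mathscr A$ with $\mu\le v$ and $\mu(\Omega)=v(\Omega)$. Given two such capacities $v_S$ and $v_N$, put $\mathscr P=\mathscr M_{v_S}\times\mathscr M_{v_N}$.

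A Borel function $\pi_0:\Omega\to[0,\infty]$ is a *version of* $dv_S/dv_N$ if $\{\pi_0>t\}$ minimizes $tv_N(A)+v_S(A^c)$ over $\mathscr A$ for each $t\in[0,\infty)$. (The condition imposed in [13] at $t=\infty$ is vacuous.) Put $h_0=\pi_0/(1+\pi_0)$, with $h_0=1$ where $\pi_0=\infty$. In terms of $s=t/(1+t)$, the definition says that

$$\{h_0>s\}\ \text{ minimizes }\ R_s(A)=s\,v_N(A)+(1-s)\,v_S(A^c),\qquad 0\le s<1. \tag{4}$$

Call $q=(q_S,q_N)\in\mathscr P$ a *Huber–Strassen pair* for $\pi_0$ if

$$h_0=h_q\quad (q_S+q_N)\text{-almost everywhere} \tag{5}$$

and

$$q_S(h_0<s)=v_S(h_0<s),\qquad q_N(h_0>s)=v_N(h_0>s),\qquad 0\le s\le1. \tag{6}$$

These are the conditions of [13, Lemma 2.1] in the variable $s$. In particular, (5) is equivalent to $\pi_0$ being a version of $dq_S/dq_N$, since for the measures $q_S,q_N$ the function in (4) is a constant plus $\int_A(s-h_q)\,d(q_S+q_N)$.

Beyond elementary integration theory we use three textbook facts (see [7]), none of which concerns capacities.

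* *Hahn–Banach.* Every real-valued sublinear functional on a real vector space dominates a linear functional.
* *Daniell–Stone.* If $L$ is a positive linear functional on $C$, and $L(f_j)\to0$ whenever $f_j\downarrow0$ pointwise, then $L$ is integration against a finite Borel measure.
* *Regularity.* A finite Borel measure $\mu$ on a metric space satisfies $\mu(A)=\sup\{\mu(F):F\subset A,\ F\text{ closed}\}$. Consequently $C$ is dense in $L^1(\mu)$.

The *Choquet integral* of a bounded real Borel function $f$ is

$$\tilde v(f)=c\,v(\Omega)+\int_c^\infty v(f\ge u)\,du,\qquad c\le\inf f.$$

Its value does not depend on $c$, and is unchanged if $\{f\ge u\}$ is replaced by $\{f>u\}$. The functional $\tilde v$ is increasing and positively homogeneous, and $\tilde v(f+a)=\tilde v(f)+a\,v(\Omega)$ for constants $a$. For a measure it is the ordinary integral, so $\int f\,d\mu\le\tilde v(f)$ whenever $\mu\in\mathscr M_v$. We need two further properties. Both are classical, and we include their proofs.

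**LEMMA 2.1.** *Let $v$ be a 2-alternating capacity.*

(i) *$\tilde v(f+g)\le\tilde v(f)+\tilde v(g)$ for all bounded real Borel functions $f$ and $g$.*

(ii) *Every linear functional $L\le\tilde v$ on $C$ is integration against a member of $\mathscr M_v$.*

**PROOF.** (i) Adding constants, we may assume $f,g\ge0$. Suppose first that both are integer-valued. With $F_k=\{f\ge k\}$ we have $\tilde v(f)=\sum_{k\ge1}v(F_k)$. Since $\{f+1_A\ge k\}=F_k\cup(A\cap F_{k-1})$, inequality (3) gives

$$v(f+1_A\ge k)\le v(F_k)+v(A\cap F_{k-1})-v(A\cap F_k).$$

Summing over $k\ge1$ yields $\tilde v(f+1_A)\le\tilde v(f)+v(A)$. Adding the indicators of $\{g\ge1\},\{g\ge2\},\dots$ one at a time proves the integer case. In general, for each integer $j\ge1$,

$$j\tilde v(f+g)\le\tilde v(\lceil jf\rceil)+\tilde v(\lceil jg\rceil)\le j\tilde v(f)+j\tilde v(g)+2v(\Omega).$$

Divide by $j$ and let $j\to\infty$.

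(ii) Applying $L\le\tilde v$ to nonpositive functions and to $\pm1$ shows that $L$ is positive and $L(1)=v(\Omega)$. Suppose that $f_j\in C$ and $f_j\downarrow1_F$, with $F$ closed. The closed sets $\{f_j\ge u\}$ decrease to $\{1_F\ge u\}$, so dominated convergence gives

$$0\le L(f_j)\le\tilde v(f_j)\to v(F).$$

The case $F=\emptyset$ shows that the Daniell–Stone theorem applies, and $L$ is represented by a measure $\mu$. For nonempty closed $F$, the choice $f_j=(1-j\operatorname{dist}(\cdot,F))^+$ gives $\mu(F)\le v(F)$. By regularity, $\mu\le v$ on $\mathscr A$. ∎

The main result is Theorem 2.2 of [13], together with the existence statement quoted there from [9].

**THEOREM 2.2.** *Let $v_S$ and $v_N$ be 2-alternating capacities on $(\Omega,\mathscr A)$, let $\pi_0$ be any version of $dv_S/dv_N$, and let $h_0=\pi_0/(1+\pi_0)$. Then a Huber–Strassen pair for $\pi_0$ exists, and every such pair $q$ satisfies*

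$$e(h_0;m)\le e(h_0;q)\le e(h;q)\qquad\text{for all }m\in\mathscr P,\ h\in\mathscr H. \tag{7}$$

*In particular, $h_0$ minimizes $\sup_{m\in\mathscr P}e(h;m)$ over $\mathscr H$.*

**PROOF.** *The bound.* For Borel $h:\Omega\to[0,1]$, the substitutions $u=(1-s)^2$ and $u=s^2$ in the two Choquet integrals give

$$E(h):=\tilde v_S\big((1-h)^2\big)+\tilde v_N(h^2)=2\int_0^1R_s(\{h>s\})\,ds. \tag{8}$$

By (4), $h_0$ minimizes the integrand for every $s<1$. Hence, with $V=E(h_0)$,

$$e(h_0;m)\le V\le E(h)\qquad\text{for all }m\in\mathscr P\text{ and Borel }h:\Omega\to[0,1]. \tag{9}$$

*The pair.* By Lemma 2.1(i), $p(f,g)=\tilde v_S(f)+\tilde v_N(g)$ is sublinear on $C\times C$. Let $K$ be the set of $(f,g)\in C\times C$ such that $f\ge(1-h)^2$ and $g\ge h^2$ for some continuous $h:\Omega\to[0,1]$. This set is convex because the square is a convex function, and $p\ge V$ on $K$ by (9). For $x\in C\times C$ put

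$$p^*(x)=\inf\{p(x+\lambda y)-\lambda V:\ \lambda\ge0,\ y\in K\}.$$

Since $\lambda V\le p(\lambda y)\le p(x+\lambda y)+p(-x)$, the infimum is finite. Since $K$ is convex, $p^*$ is sublinear. Choose a linear functional $L\le p^*$. Taking $\lambda=0$ shows that $L\le p$, and taking $\lambda=1$, $x=-y$ shows that $L\ge V$ on $K$.

Lemma 2.1(ii), applied to $L(\cdot,0)$ and $L(0,\cdot)$, gives $q\in\mathscr P$ with $L(f,g)=\int f\,dq_S+\int g\,dq_N$. Thus $e(h;q)\ge V$ for every continuous $h:\Omega\to[0,1]$. By density and truncation, $h_q$ is an $L^1(q_S+q_N)$-limit of such functions, so $e(h_q;q)\ge V$ as well.

*Equality.* For every $q\in\mathscr P$, (2) and (9) give

$$e(h_q;q)\le e(h_0;q)\le V, \tag{10}$$

and we have just found a pair for which both are equalities. By (2), equality on the left is equivalent to (5). Equality on the right is equivalent to (6). Indeed, the substitutions used in (8) give

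$$V-e(h_0;q)=2\int_0^1\Big[(1-s)\,(v_S-q_S)(h_0<s)+s\,(v_N-q_N)(h_0>s)\Big]ds,$$

and both differences in the integrand are nonnegative. By continuity from below, the first is left-continuous in $s$ and the second is right-continuous. The first is zero at $s=0$ and the second at $s=1$. So the integral vanishes exactly when both vanish on all of $[0,1]$.

The Huber–Strassen pairs are therefore the pairs with equality throughout (10), and one exists. For any of them, the first inequality of (7) follows from (9), and the second from (2) and (5). ∎

Poor's characterization of least favorable spectra [13, Theorem 2.3], for which he uses a second theorem of [9], is contained in the same argument.

**THEOREM 2.3.** *Under the hypotheses of Theorem 2.2, a pair $q\in\mathscr P$ is a Huber–Strassen pair for $\pi_0$ if and only if it maximizes $\min_{h\in\mathscr H}e(h;m)$ over $m\in\mathscr P$.*

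**PROOF.** The minimum is $e(h_m;m)$. By (10) it is at most $V$. It equals $V$ exactly at the Huber–Strassen pairs, and these exist. ∎

## 3. Discussion.

Section 2 replaces both the argument of [13] and the part of [9] on which that argument depends. Huber and Strassen work on a Polish space, draw on capacitability and on tightness and weak compactness of $\mathscr M_v$, and construct measures to match the capacities on a continuum of level sets while having a prescribed likelihood ratio. Here the measures have to meet only the single inequality $e(h_q;q)\ge V$. The matching (6) follows because (8) gives positive weight to every threshold, and the likelihood ratio (5) follows because the error is strictly convex.

The space $\Omega$ entered only through its metric. Both theorems therefore hold on any metric space, with no completeness or separability assumption. Discrete-parameter fields are covered by $\Omega=[-\pi,\pi]^n$.

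As in [13], the version $\pi_0$ is part of the hypothesis of Theorem 2.2, so its existence played no role in the proof. For completeness we verify that a version always exists, by an argument that is essentially that of [9]. Put $\delta_s(A)=R_s(A)-\inf R_s$. This function has three properties.

(a) It is Lipschitz in $s$, uniformly in $A$.

(b) If $A_j$ increases or decreases to $A$, then $\delta_s(A)\le\lim\delta_s(A_j)$. This follows from continuity from below for one term of $R_s$ and monotonicity for the other.

(c) If $s\le u$, then $\delta_s(A\cup B)\le\delta_s(A)+\delta_u(B)$. Indeed, $R_s$ satisfies (3) and $R_u-R_s$ is an increasing set function, so $R_s(A\cup B)+R_u(A\cap B)\le R_s(A)+R_u(B)$.

Enumerate the rationals in $(0,1)$ as $s_1,s_2,\dots$, and choose $A_k$ with $\delta_{s_k}(A_k)\le2^{-k}$. For $0\le s<1$ let $U_j(s)=\bigcup\{A_k:k>j,\ s_k>s\}$. By (c), each nonempty finite subunion has $\delta_u\le2^{-j}$, where $u$ is the least $s_k$ involved. As the subunions exhaust $U_j(s)$ we have $u\downarrow s$, so $\delta_s(U_j(s))\le2^{-j}$ by (a) and (b). Hence $B_s=\bigcap_jU_j(s)$ minimizes $R_s$, by (b). The sets $B_s$ decrease in $s$, so $h_0=\sup_k s_k1_{B_{s_k}}$ satisfies $\{h_0>s\}=\bigcup_{s<u<1}B_u$. A final use of (a) and (b) gives (4), and $\pi_0=h_0/(1-h_0)$ is the required version.

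## 4. Acknowledgment.

The theorems are due to Poor [13] and to Huber and Strassen [9], and the individual tools are also known. Lemma 2.1(i) goes back to Choquet [6]. The existence of $L$ is an instance of the Mazur–Orlicz theorem [12], and the auxiliary functional $p^*$ is Pták's device [14]. For measures, (8) is the representation of the quadratic score as a mixture of two-decision losses; see Schervish [15]. On finite sets, the link between a family of submodular minimizations and one convex problem is standard; see Bach [2], and Chambolle and Darbon [5] for the total variation analogue. Duality between minimax rules and least favorable distributions is treated for general losses by Grünwald and Dawid [8]. Dualizing over continuous functions and then using regularity appears, for a single testing risk, in Larsson, Ramdas and Ruf [11, Theorem 1.8].

What is offered here is the combination of these ideas, in which the Huber–Strassen pair arises as the equality case of (10). We know of no earlier proof along these lines.
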